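# The Bit Complexity of High-Dimensional Least Squares with Features Partitioned over Many Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the $d$ features of an $n$-sample regression problem are split among $m$ machines, computing a gradient requires a vector of length $n$ from every machine. We determine how much of this traffic is unavoidable in high dimension. For least squares with condition number $\kappa$ and relative accuracy $\epsilon$, we prove that every randomized protocol must send $\Omega(md\sqrt{\kappa}\log(1/\epsilon))$ bits. The bound allows unlimited rounds, unlimited local computation and free broadcast. It assumes equal feature blocks, $n\ge 2d$, $\epsilon\le 1/16$, $\kappa$ above an absolute constant, and $d$ at least a fixed power of $m\kappa/\epsilon$. We also give a quantized accelerated scheme, valid with any separable convex penalty, that sends $O(mn\sqrt{\kappa}\log(1/\epsilon))$ bits in this range. When in addition $n=O(d)$, the two bounds agree up to a constant factor.**

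***Index Terms*—Distributed learning, Feature partitioned data, Communication complexity, Lower bounds**

## I. Introduction

A distributed dataset may be divided by samples or by features. In the second case no machine can evaluate even its own part of the gradient, because the residual depends on all features. Standard methods [2] therefore collect a vector of length $n$ from each of the $m$ machines at every iteration, however few parameters that machine owns.

Zhang, Geng, Xu and Lai [1] proposed to skip many of these exchanges and to reuse an old gradient in between. Their experiments show large savings, while their worst-case bound shows essentially none. This raises a basic question. Can any combination of skipping, compression, machine selection and local computation do substantially better than having all $m$ machines report about $\sqrt\kappa\log(1/\epsilon)$ times, as an accelerated method does?

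Earlier lower bounds fall into two groups. Those in the first group exhibit the factor $\sqrt\kappa$ but restrict the algorithm. They concern span-type methods for sample [3] or feature [4] partitions, gradient and proximal oracles [5], compressed gradient methods [6], or matrix-vector queries [7], [8]. Those in the second group, starting with Tsitsiklis and Luo [9], count bits. For sample partitions they give terms of order $md$ times the number of bits of precision [10], [12], and a term of order $d^2$ for arbitrarily ill-conditioned data [11]. Korhonen and Alistarh [10] leave the dependence on $\kappa$ open. To our knowledge, no earlier bound for unrestricted protocols has a term that grows with both $m$ and $\kappa$.

We prove such a bound. If $n\ge2d$, $\kappa$ and $1/\epsilon$ exceed absolute constants, and $d$ is polynomially large in $m\kappa/\epsilon$, then $\Omega(md\sqrt\kappa\log(1/\epsilon))$ bits are necessary. This is tight for $n=O(d)$. The factor $m$ does not come from adding up two-machine problems, since $m/2$ independent pairs would each have only $2d/m$ features.

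In our hard example each machine holds a random subspace, and the solution is a geometric series in a chain of nearly orthogonal vectors. We show that a protocol must spend order $md$ bits to advance one step along this chain. The key step combines the positivity of the local Gram matrices with the fact that a new chain vector has only a $1/m$ share of its energy in each machine's subspace.

Several tools are borrowed. We condition on revealed matrix-vector products as in [13], [7], and use the product structure of transcripts as in distributed mean estimation [14]. We reduce covariances by random conditioning as in [15]. Our auxiliary message is a variational form of the clean-up and density-restoring steps of [16], [17].

Section II gives the model and the algorithm. Section III states the results and analyzes the algorithm. Section IV proves the lower bounds, and Section V concludes.

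## II. Algorithm

Let $X=[X^{[1]},\dots,X^{[m]}]\in\mathbb R^{n\times d}$, where machine $i$ stores the nonempty block $X^{[i]}$. We consider

$$\min_{\beta\in\mathbb R^d}\ \varphi(\beta):=\tfrac12\|y-X\beta\|^2+\sum_{i=1}^m\mathcal R_i(\beta^{[i]}),\tag{1}$$

with minimizer $\beta^*$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 1.** *Each $\mathcal R_i$ is finite and convex, $\mu I\preceq X^TX\preceq LI$ with $\mu>0$, and $\|\beta^*\|\le D$. All machines know $y,\mu,L,D$. We write $\kappa=L/\mu$.*

**Assumption 2.** *The machines share a random string and a board. At each step, the string and the board either stop the protocol or designate a machine. That machine appends one bit, which is an arbitrary measurable function of its data, the board and the string. At the end, machine $i$ computes $\hat\beta^{[i]}$ from the same information.*

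The *cost* of a protocol is the largest number of bits it can write. A protocol is *$\epsilon$-accurate* if, on every instance satisfying Assumption 1, we have $\|\hat\beta-\beta^*\|\le\epsilon D$ with probability at least $1/2$.

**Remark 1.** *Reading the board is free, and the output is never transmitted. Lower bounds in this model therefore also hold for the uplink traffic to a server that has no features of its own. The model includes threshold schemes such as that of [1], run in finite precision, with the messages that test the threshold counted.*

Our algorithm uses randomized rounding in the style of [19]. Given a threshold $\theta>0$ and $u\in\mathbb R^n$, let $h\ge0$ be the least integer with $2^h\theta\ge\|u\|$. Obtain $Q_\theta(u)$ by rounding each coordinate, independently and without bias, to an adjacent multiple of $2^h\theta/(11\sqrt n)$. Then

$$\mathbb E\,Q_\theta(u)=u,\qquad \mathbb E\|Q_\theta(u)-u\|^2\le(\|u\|^2+\theta^2)/121.\tag{2}$$

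The resulting integers have absolute sum at most $12n$, so a unary code uses $O(n+h)$ bits. We rescale so that $L=1$.

**Algorithm 1** Accelerated Proximal Method with Predicted Updates

1. Set $J=\lceil16\sqrt\kappa\rceil$, $\beta_0=0$, and $z_0^{[i]}=0\in\mathbb R^n$.
2. For stages $s=0,\dots,\lceil\log_2(2/\epsilon)\rceil-1$, perform Lines 3–8.
3. Set $\theta=2^{-s}D/\sqrt{mJ^3}$, $\gamma_0=\beta_0$, and $p_0^{[i]}=z_0^{[i]}$.
4. For $k=0,\dots,J-1$, each machine $i$ performs Lines 5–7.
5. $\beta_{k+1}^{[i]}=\operatorname{prox}_{\mathcal R_i/4}\big(\gamma_k^{[i]}-\frac14X^{[i]T}(\sum_{i'}p_k^{[i']}-y)\big)$.
6. Write $Q_\theta(X^{[i]}\beta_{k+1}^{[i]}-p_k^{[i]})$ on the board. Let $z_{k+1}^{[i]}$ be this vector plus $p_k^{[i]}$.
7. $\gamma_{k+1}^{[i]}=\beta_{k+1}^{[i]}+\frac k{k+3}(\beta_{k+1}^{[i]}-\beta_k^{[i]})$ and $p_{k+1}^{[i]}=z_{k+1}^{[i]}+\frac k{k+3}(z_{k+1}^{[i]}-z_k^{[i]})$.
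8. Set $\beta_0=\beta_J$ and $z_0^{[i]}=z_J^{[i]}$. After the last stage, output $\beta_0$.

Every machine can compute all $z_k^{[i]}$ and $p_k^{[i]}$ from the board. The method is restarted FISTA [18] with differential quantization [20], [21], and its analysis uses the shifted-point argument of [22]. Since the predictor has the same momentum as the iterate, a constant number of bits per sample suffices for each message.

## III. Performance Analysis

We first bound the cost of Algorithm 1 and then state the converse.

**Proposition 1.** *Let $0<\epsilon\le1/2$ and $n\ge\log\kappa$. Algorithm 1, stopped after $O(mn\sqrt\kappa\log(1/\epsilon))$ bits, is $\epsilon$-accurate.*

*Proof.* Fix a stage. Put $D_s=2^{-s}D$, $t_k=(k+2)/2$, and

$$e_k^{[i]}=p_k^{[i]}-X^{[i]}\gamma_k^{[i]},\qquad e_k=\sum_ie_k^{[i]},\qquad a_k=\sum_i\mathbb E\|z_k^{[i]}-X^{[i]}\beta_k^{[i]}\|^2 .$$

We show by induction on $s$ that the stage starts with $\mathbb E\|\beta_0-\beta^*\|^2\le D_s^2$ and $a_0\le D_s^2$. This holds for $s=0$.

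Expand the squared loss around $\sum_ip_k^{[i]}$. The quadratic remainder is nonnegative everywhere, and at $\beta_{k+1}$ it is at most $\|\beta_{k+1}-\gamma_k\|^2+\|e_k\|^2$. Optimality in Line 5 then gives, for every $u$,

$$\varphi(\beta_{k+1})-\varphi(u)\le2\|u-\gamma_k\|^2-2\|u-\beta_{k+1}\|^2-\|\beta_{k+1}-\gamma_k\|^2+\|e_k\|^2 .$$

Take $u=(1-1/t_k)\beta_k+\beta^*/t_k$, use convexity, multiply by $t_k^2$, and sum. The terms telescope because $t_k^2-t_k\le t_{k-1}^2$ and $t_{k+1}\gamma_{k+1}-(t_{k+1}-1)\beta_{k+1}=t_k\beta_{k+1}-(t_k-1)\beta_k$. We obtain

$$t_{J-1}^2\,\mathbb E[\varphi(\beta_J)-\varphi(\beta^*)]+G\le2D_s^2+E,\tag{3}$$

where $G=\sum_{k<J}t_k^2\,\mathbb E\|\beta_{k+1}-\gamma_k\|^2$ and $E=\sum_{k<J}t_k^2\,\mathbb E\|e_k\|^2$.

Distinct rounding errors are uncorrelated. Hence $\mathbb E\|e_k\|^2=\sum_i\mathbb E\|e_k^{[i]}\|^2$, which equals $a_0$ for $k=0$ and is at most $4a_k+a_{k-1}$ otherwise. With $F=\sum_{k<J}t_k^2a_{k+1}$, this and (2) give

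$$E\le4D_s^2+13F,\qquad F\le(2G+2E+D_s^2)/104 .$$

Thus $E\le G/3+5.5D_s^2$. By (3), the first term of (3) is at most $7.5D_s^2$, and also $G+E\le21D_s^2$ and $F\le D_s^2$. Since $t_{J-1}\ge8\sqrt\kappa$, we get $a_J\le D_s^2/4$, and strong convexity gives $\mathbb E\|\beta_J-\beta^*\|^2\le D_s^2/4$. This completes the induction.

The final error therefore exceeds $\epsilon D$ with probability at most $1/4$. Each quantizer input has second moment $O(D_s^2)$, so $\mathbb Eh=O(\log(m\kappa))=O(n)$. Stopping at four times the resulting bound on the expected cost adds failure probability at most $1/4$. ∎

Our main result is the following.

**Proposition 2.** *There are absolute constants $c,\kappa_0,K_0>0$ with the following property. Let $m\ge2$, $\kappa\ge\kappa_0$ and $0<\epsilon\le1/16$. Let $d\ge(m\kappa/\epsilon)^{K_0}$ be a multiple of $m$, and let $n\ge2d$. Then every $\epsilon$-accurate protocol for (1), with all $\mathcal R_i=0$ and $d/m$ features per machine, has cost at least*

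$$c\,m\,d\,\sqrt\kappa\,\ln(1/\epsilon).$$

For $n=O(d)$ in this range, the optimal cost is therefore $\Theta(mn\sqrt\kappa\log(1/\epsilon))$. In the worst case, no rule for skipping exchanges improves on Algorithm 1 by more than a constant factor. The average traffic per machine does not fall as the features are spread over more machines. Some lower bound on $d$ is to be expected, since the whole matrix has only $nd$ entries.

The same example gives a bound for the sample partition scenario.

**Proposition 3.** *Suppose machine $i$ holds a quadratic $f_i$ on $\mathbb R^d$ with $\mu'I\preceq\nabla^2f_i\preceq\kappa'\mu'I$, and the minimizer $x^*$ of $\sum_if_i$ satisfies $\|x^*\|\le D'$. Let $m\ge2$, $\kappa'\ge\kappa_0m$ and $0<\epsilon\le\kappa'^{-3}$, and let $d\ge\epsilon^{-K_0}$ be a multiple of $m$. Consider a protocol whose board and random string determine $\hat x$ with $\|\hat x-x^*\|\le\epsilon D'$, with probability at least $1/2$ on every such instance. Its cost is $\Omega(d\sqrt{m\kappa'}\log(1/\epsilon))$.*

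Independent unbiased compression saves a factor of order $\sqrt m$ over the $md\sqrt{\kappa'}\log(1/\epsilon)$ numbers sent by an accelerated method, and this is optimal within a class of compressed gradient methods [6]. In its range, Proposition 3 extends that limit to the bits sent by arbitrary protocols.

## IV. Hard Examples

Throughout, $K$ denotes an absolute constant that may change from line to line. We take $\kappa_0$ and $K_0$ sufficiently large. Entropy $H$ is measured in nats.

### A. The instance

By rescaling $X$ and $y$ we may choose $L$ and $D$. Put

$$\tau=1/m,\qquad\alpha=1-\tau,\qquad L=101,\qquad\mu=\eta^2=101/\kappa\le1 .$$

Let $P_1,\dots,P_m$ be independent uniformly random orthogonal projections of rank $d/m$ on $\mathbb R^d$. Let $V_i$ be an orthonormal basis of the range of $P_i$, chosen measurably from $P_i$, and let $V=[V_1,\dots,V_m]$. With $b$ an independent uniform unit vector, set

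$$X=\begin{pmatrix}V\\ \eta I_d\end{pmatrix},\qquad y=\begin{pmatrix}b\\0\end{pmatrix},$$

adding zero rows if $n>2d$. Then $\beta^*=(V^TV+\eta^2I)^{-1}V^Tb$. The centered matrices $\Delta_i=P_i-\tau I$ satisfy

$$\Delta_i\succeq-\tau I,\qquad\Delta_i^2=\tau\alpha I+(1-2\tau)\Delta_i.\tag{4}$$

For $r\le d$, the singular values of a standard Gaussian $d\times r$ matrix lie in $\sqrt d\pm(\sqrt r+t)$ with probability at least $1-2e^{-t^2/2}$ [23]. Realize $P_i$ as the projection onto the range of such a matrix $G_i$ with $r=d/m$. Apply the bound with $t=\sqrt d/25$ to each $G_i$ and to $[G_1,\dots,G_m]$. With probability at least $0.99$,

$$VV^T=\sum_iP_i\preceq\frac{16}d\sum_iG_iG_i^T\preceq100I,\tag{5}$$

and then $\mu I\preceq X^TX\preceq LI$.

Define $\rho\in(0,1)$ by $\eta^2=\alpha(1-\rho)^2/\rho$, so that $\eta/2\le\ln(1/\rho)\le2\eta$. Put

$$a=\frac1{1+\eta^2+\alpha(1-\rho)},\qquad D_0=\frac a{\sqrt{1-\rho^2}}\ge\frac13,\qquad D=2D_0,$$

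$$T=\Big\lceil\frac{\ln d}{\ln(1/\rho)}\Big\rceil,\qquad S=\lceil\sqrt d\rceil .$$

Call a number *negligible* if it is at most $(m\kappa)^Kd^{-1/K}$. Write $Y\approx Y'$ if $\mathbb E\|Y-Y'\|$ is negligible, and $Y\lessapprox Y'$ if $\mathbb E(Y-Y')_+$ is negligible. Negligible errors remain so under conditional expectation, square roots, multiplication by quantities bounded by $(m\kappa\ln d)^K$, and summation of that many terms. We nest these operations a bounded number of times. The two inductions over levels below only add errors.

### B. Revealed products

**Lemma 1.** *Reveal products $P_ix$ one at a time, with at most $h\le d/4$ products for each $i$. Each pair $(i,x)$ may depend on earlier answers and on auxiliary randomness independent of the projections. Let $\mathcal H$ be the σ-field generated by this randomness and the answers, and let $B_i=\mathbb E[\Delta_i\mid\mathcal H]$. Given $\mathcal H$, the $P_i$ are independent, and*

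$$\|B_i\|_F^2\le4h,\qquad\operatorname{Cov}(P_ix\mid\mathcal H)\preceq\frac{K\|x\|^2}dI\tag{6}$$

*for $\mathcal H$-measurable $x$. There is an absolute $\nu\in(0,1]$ such that every finite-valued random variable $Z$ satisfies*

$$\nu d\;\mathbb E\big\|\mathbb E[\Delta_i\mid\mathcal H,Z]-B_i\big\|_F^2\le H(Z\mid\mathcal H).\tag{7}$$

*Proof.* Let $\mathcal V_i$ be the span of the queries to $P_i$ and their answers. It has dimension $k\le2h$. Since $P_i^2=P_i$, it is invariant under $P_i$, and $P_i$ is known on it.

The restrictions of the $P_i$ to the spaces $\mathcal V_i^\perp$ are conditionally independent uniform projections of known ranks. This follows by induction. A new answer conditions only one factor, and that factor remains invariant under all orthogonal maps that fix the enlarged $\mathcal V_i$ pointwise.

Thus $B_i$ is a multiple of the identity on $\mathcal V_i^\perp$. As $\operatorname{tr}B_i=0$ and $\|B_i\|\le1$, we get $\|B_i\|_F^2\le k+k^2/(d-k)\le4h$.

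We use the following concentration inequality [24, Ch. 5]. If $O$ is Haar distributed on $SO(r)$, $r\ge3$, and $f$ is $\lambda$-Lipschitz in Frobenius norm, then $\ln\mathbb Ee^{f(O)-\mathbb Ef(O)}\le K\lambda^2/r$. For a fixed projection $P_0$, the map $O\mapsto\langle W,OP_0O^T\rangle$ is $2\|W\|_F$-Lipschitz. Hence

$$\ln\mathbb E\big[e^{\langle W,\Delta_i-B_i\rangle}\mid\mathcal H\big]\le K\|W\|_F^2/d ,$$

which gives the covariance bound.

Finally, let $Y$ be the mean of $\Delta_i-B_i$ on an event of conditional probability $p$. Jensen's inequality gives $\langle W,Y\rangle\le K\|W\|_F^2/d+\ln(1/p)$. Taking $W=dY/(2K)$ yields $d\|Y\|_F^2/(4K)\le\ln(1/p)$. Averaging over the values of $Z$ proves (7). ∎

### C. A chain of vectors

Let $\mathcal G_{-1}$ be trivial, $\mathcal G_0=\sigma(b)$, and $q_{i,0}=b$. For levels $l\ge0$, put $\chi_{i,l}=\mathbf 1\{\|q_{i,l}\|\le2\}$ and define

$$\xi_{i,l}=\chi_{i,l}\big(\Delta_i-\mathbb E[\Delta_i\mid\mathcal G_l]\big)q_{i,l},\qquad q_{i,l+1}=\frac1\alpha\sum_{i'\ne i}\xi_{i',l},$$

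$$\mathcal G_{l+1}=\mathcal G_l\vee\sigma(P_iq_{i,l}:i\le m).$$

Then $q_{i,l}$ is $\mathcal G_l$-measurable, $\|\xi_{i,l}\|\le2$, and $\|q_{i,l}\|\le2m$. Let $w_l\in\mathbb R^d$ have blocks $w_l^{[i]}=V_i^Tq_{i,l}$. These vectors exist only in the analysis.

**Lemma 2.** *For $l,l'\le T+1$,*

$$\xi_{i,l}\approx\Delta_iq_{i,l},\qquad q_{i,l}^T\Delta_iq_{i,l}\approx0,\qquad\langle w_l,w_{l'}\rangle\approx\mathbf 1\{l=l'\}.\tag{8}$$

*Moreover, $\beta^*\approx a\sum_{l=0}^T(-\rho)^lw_l$ and $\|\beta^*\|^2\approx D_0^2$.*

*Proof.* Given $\mathcal G_l$, the vectors $\xi_{i,l}$ are independent and centered, with covariance at most $(K/d)I$. So, given $\mathcal G_{l-1}$ and $P_i$, the vector $q_{i,l}$ is centered with covariance at most $(Km/d)I$. This also holds for $l=0$. Consequently, any matrix $W$ determined by $(\mathcal G_{l-1},P_i)$ satisfies

$$\mathbb E\|Wq_{i,l}\|^2\le(Km/d)\,\mathbb E\|W\|_F^2.\tag{9}$$

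By Lemma 1 this applies to $W=\mathbb E[\Delta_i\mid\mathcal G_l]$, and gives $\mathbb E[\Delta_i\mid\mathcal G_l]\,q_{i,l}\approx0$. Hence $\xi_{i,l}\approx\chi_{i,l}\Delta_iq_{i,l}$. With the covariance bound in (6), it also gives $q_{i,l}^T\Delta_iq_{i,l}\approx0$.

Now (4) shows $\|\xi_{i,l}\|^2\approx\tau\alpha\chi_{i,l}\|q_{i,l}\|^2$. Also $\langle\xi_{i,l},\xi_{i',l}\rangle\approx0$ for $i\ne i'$. Therefore

$$\|q_{i,l+1}\|^2\approx\frac1{m-1}\sum_{i'\ne i}\chi_{i',l}\|q_{i',l}\|^2 .$$

Let $Y\approx0$ be the sum of the absolute errors in these relations over all $i$ and $l\le T$. When $Y\le1$, induction on $l$ shows that every $\chi_{i,l}$ equals $1$ and that $|\|q_{i,l}\|^2-1|\le Y$. Since $\Pr(Y>1)$ is negligible, we get $\chi_{i,l}\approx1$ and $\|q_{i,l}\|^2\approx1$.

It follows that $\|w_l\|^2=\sum_iq_{i,l}^TP_iq_{i,l}\approx1$. For $l'<l$, apply (9) with $W=q_{i,l'}^TP_i$. This proves (8).

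Put $s_l=\sum_i\xi_{i,l}$ and $s_{-1}=b$. Then $\tau\sum_iq_{i,l}=s_{l-1}$ and $s_l=\alpha q_{i,l+1}+\xi_{i,l}$. Since $V_i^T\Delta_i=\alpha V_i^T$, for $0\le l\le T$ we have

$$Vw_l\approx s_l+s_{l-1},\qquad V^Ts_l\approx\alpha(w_{l+1}+w_l),\qquad V^Ts_{-1}=w_0 .$$

Use these relations to apply $V^TV+\eta^2I$ to $a\sum_{l\le T}(-\rho)^lw_l$. The coefficient of $w_0$ is $1$ by the choice of $a$. The coefficients of $w_1,\dots,w_{T-1}$ vanish by the choice of $\rho$. Those of $w_T$ and $w_{T+1}$ are $O(\rho^T)=O(1/d)$. As $V^Tb=w_0$ and $\|(V^TV+\eta^2I)^{-1}\|\le\kappa$, the formula for $\beta^*$ follows. Its norm follows from (8). ∎

### D. What the board knows

Fix a deterministic protocol that writes exactly $C\le mdT$ bits. Let $\Pi_t$ denote its first $t$ bits.

We reveal some further products in the analysis. Let $g_1,\dots,g_S$ be standard Gaussian vectors and let $N$ be uniform on $\{0,\dots,S-1\}$, all independent of each other and of the instance. Put

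$$\mathcal F_l=\mathcal G_l\vee\sigma(N,\ g_r,\ P_ig_r:\ r\le N,\ i\le m).$$

Lemma 1 applies to $\mathcal F_l$. Given $b$, each event $\{\Pi_t=\pi\}$ is a product set in $(P_1,\dots,P_m)$. This gives the following property.

**(P)** *Given $(\mathcal F_l,\Pi_t)$, the projections are independent. Conditioning further on a function of $(\mathcal F_l,\Pi_t,P_i)$ preserves this independence and does not change the law of the other projections $P_{-i}$.*

Define

$$\hat\xi_{i,l}(t)=\mathbb E[\xi_{i,l}\mid\mathcal F_l,\Pi_t],\qquad\hat q_{i,l+1}(t)=\mathbb E[q_{i,l+1}\mid\mathcal F_l,\Pi_t],\qquad\phi_l(t)=\sum_i\mathbb E\|\hat\xi_{i,l}(t)\|^2 .$$

Thus $\phi_l(t)$ measures how much of level $l$ is known at time $t$, even to someone who is given all lower levels. For $i\ne i'$, property (P) gives $\mathbb E\langle\hat\xi_{i,l}(t),\hat\xi_{i',l}(t)\rangle=\mathbb E\langle\xi_{i,l},\xi_{i',l}\rangle=0$. Hence

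$$\phi_l(t)=\mathbb E\Big\|\sum_i\hat\xi_{i,l}(t)\Big\|^2=\tau\alpha\sum_i\mathbb E\|\hat q_{i,l+1}(t)\|^2.\tag{10}$$

**Lemma 3.** *For $l\le T$ and all $i,t$, we have $\mathbb E\|\operatorname{Cov}(q_{i,l+1}\mid\mathcal F_l,\Pi_t)\|\le Km/\sqrt S$.*

*Proof.* Let $\Sigma_r$ be the covariance of $\xi_{i,l}$ given $\mathcal G_l$, $\Pi_t$, and the first $r$ Gaussian vectors with their products. Its trace is at most $4$.

The next vector $g=g_{r+1}$ and its products determine $\langle g,\xi_{i,l}\rangle$. Linear prediction from this scalar lowers the mean squared error by $\|\Sigma_rg\|^2/(g^T\Sigma_rg)$, read as zero if $\Sigma_r=0$. By Cauchy–Schwarz, the average of this quantity over $g$ is at least

$$\frac{(\mathbb E_g\|\Sigma_rg\|)^2}{\operatorname{tr}\Sigma_r}\ge\frac{\|\Sigma_r\|^2}{2\pi}.$$

So $\mathbb E\operatorname{tr}\Sigma_r-\mathbb E\operatorname{tr}\Sigma_{r+1}\ge\mathbb E\|\Sigma_r\|^2/(2\pi)$, and summing gives $\mathbb E\|\Sigma_N\|^2\le8\pi/S$. By (P), the covariance of $q_{i,l+1}$ is $\alpha^{-2}$ times a sum of $m-1$ such matrices. ∎

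### E. One window of communication

The next lemma is the core of the proof. Of what is learned about one level during a window of $\delta md$ bits, at most half passes to the next level within that window.

**Lemma 4.** *Let $\delta=\nu/256$. For $1\le l\le T$ and $0\le t\le t'\le\min\{C,t+\delta md\}$,*

$$\phi_l(t')\lessapprox\tfrac12\phi_{l-1}(t)+\tfrac12\phi_{l-1}(t').\tag{11}$$

*Moreover, for each $i$,*

$$\mathbb E\big[\hat q_{i,l}(t)^T\Delta_i\,\hat q_{i,l}(t)\big]\approx0.\tag{12}$$

*Proof.* Fix $i$ and abbreviate

$$\Delta=\Delta_i,\qquad q=q_{i,l},\qquad\hat q=\hat q_{i,l}(t),\qquad\hat q'=\hat q_{i,l}(t'),\qquad v=\hat q'-\hat q .$$

Note that $q$ is a function of $(\mathcal F_{l-1},P_{-i})$. Let $c_i$ be the random number of bits that machine $i$ writes at times $t+1,\dots,t'$. Put $\mathcal H=\mathcal F_{l-1}\vee\sigma(P_iq_{i,l-1})$ and $B=\mathbb E[\Delta\mid\mathcal H]$.

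*Step 1: an auxiliary message.* A few new bits might unlock much information that was sent earlier in encoded form. We release such information in advance.

Let $Z$ consist of $\Pi_t$ and a point nearest to $\Delta\hat q$ in a fixed $1/d$-net of the ball of radius $2m$. The net can be chosen so that $H(Z)\le C+d\ln(1+4md)$. For finite-valued functions $M$ of $(\mathcal H,\Pi_t,P_i)$, define

$$\Psi(M)=\nu d\;\mathbb E\big\|\mathbb E[\Delta\mid\mathcal H,Z,M]-B\big\|_F^2-2H(M\mid\mathcal H,Z).$$

By (7), $\Psi(M)\le H(Z)-H(M\mid\mathcal H,Z)$, while a constant $M$ has $\Psi(M)\ge0$. Fix $M$ with $\Psi(M)\ge\sup\Psi-1$. Then $H(M\mid\mathcal H,Z)\le H(Z)+1$. Set

$$\mathcal A=\mathcal H\vee\sigma(Z,M),\quad\mathcal A'=\mathcal A\vee\sigma(\Pi_{t'}),\quad A=\mathbb E[\Delta\mid\mathcal A],\quad A'=\mathbb E[\Delta\mid\mathcal A'].$$

By (P), $\Delta$ and $P_{-i}$ are independent given $\mathcal A$, and also given $\mathcal A'$. The corresponding conditional means of $q$ are $\hat q$ and $\hat q'$. By (7),

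$$\mathbb E\|A-B\|_F^2\le\mathbb E\|A'-B\|_F^2\le K(mT+\ln d).\tag{13}$$

Let $M'$ be any finite-valued function of $(\mathcal A,P_i)$. The inequality $\Psi((M,M'))\le\Psi(M)+1$, the Pythagorean identity and the chain rule give

$$\nu d\;\mathbb E\big\|\mathbb E[\Delta\mid\mathcal A,M']-A\big\|_F^2\le2H(M'\mid\mathcal A)+1 .$$

This remains true if $M'$ also depends on $P_{-i}$, provided we add $P_{-i}$ to both conditionings. Indeed, by conditional independence we may generate $P_{-i}$ from $\mathcal A$ and a seed independent of $(\mathcal A,P_i)$. We apply the inequality for each value of the seed and average.

For an event $\mathcal E\in\mathcal A'$, let $M'=\Pi_{t'}$ on $\mathcal E$, and let $M'$ be a dummy symbol otherwise. Given $(\mathcal A,P_{-i})$, it has a prefix code consisting of one flag bit followed, on $\mathcal E$, by the $c_i$ bits of machine $i$. On $\mathcal E$ we have $\mathbb E[\Delta\mid\mathcal A,P_{-i},M']=A'$. Therefore

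$$\nu d\;\mathbb E\big[\mathbf 1_{\mathcal E}\|A'-A\|_F^2\big]\le2\,\mathbb E[\mathbf 1_{\mathcal E}c_i]+3 .$$

Integrating over the events $\{\|v\|^2>x\}$ for $0\le x\le16m^2$ yields

$$\mathbb E\big[\|v\|^2\|A'-A\|_F^2\big]\lessapprox\frac2{\nu d}\,\mathbb E\big[c_i\|v\|^2\big].\tag{14}$$

*Step 2: the known part of $\Delta$ misses the unknown part of $q$.* We claim that

$$A(q-\hat q)\approx0,\qquad A\Delta(q-\hat q)\approx0,\qquad A'(q-\hat q')\approx0.\tag{15}$$

Let $W\in\{I,\Delta\}$ and $\Sigma=\operatorname{Cov}(q\mid\mathcal F_{l-1},\Pi_t)$. Conditioning on $(\mathcal A,P_i)$ and using Cauchy–Schwarz,

$$\mathbb E\|(A-B)W(q-\hat q)\|\le\big(\mathbb E\|A-B\|_F^2\big)^{1/2}\big(\mathbb E\|\Sigma\|\big)^{1/2}.$$

This is negligible by (13) and Lemma 3.

Next, $BW$ is determined by $(\mathcal F_{l-1},P_i)$, and $\hat q=\mathbb E[q\mid\mathcal F_{l-1},P_i,\Pi_t]$. Removing $\Pi_t$ from the conditioning can only increase the mean squared error. So (6) gives

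$$\mathbb E\|BW(q-\hat q)\|^2\le\mathbb E\big[\|B\|_F^2\,\|\operatorname{Cov}(q\mid\mathcal F_{l-1})\|\big]\le Km(S+T)/d .$$

This proves the first two claims. The third follows in the same way at time $t'$.

Conditional independence gives

$$\mathbb E[q^T\Delta q\mid\mathcal A]=\hat q^TA\hat q+\mathbb E[(q-\hat q)^TA(q-\hat q)\mid\mathcal A],$$

and likewise for $\mathcal A'$. By (8) and (15),

$$\hat q^TA\hat q\approx0,\qquad\hat q'^TA'\hat q'\approx0.\tag{16}$$

The first of these relations implies (12).

Since $\Delta\hat q$ lies within $1/d$ of an $\mathcal A$-measurable point, we have $\Delta\hat q\approx A\hat q\approx A'\hat q$. Also,

$$v=\mathbb E[q-\hat q\mid\mathcal A'],\qquad A'v=\mathbb E[\Delta(q-\hat q)\mid\mathcal A'].\tag{17}$$

From (15)–(17) we obtain

$$Av\approx0,\qquad AA'v\approx0,\qquad v^TA'v=\hat q'^TA'\hat q'-2v^TA'\hat q-\hat q^TA'\hat q\approx0.\tag{18}$$

*Step 3: positivity.* Let $\hat P=A'+\tau I\succeq0$. Put $e=\|A'-A\|\le1$, $\lambda=\tau+e$, and $u=\hat Pv$. By (18), $Au\approx0$, so $u^T\hat Pu\lessapprox\lambda\|u\|^2$. Also $v^T\hat Pv\approx\tau\|v\|^2$. Hence

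$$0\le(u-\lambda v)^T\hat P(u-\lambda v)\lessapprox-\lambda\|u\|^2+\lambda^2\tau\|v\|^2 .$$

Divide by $\lambda\ge1/m$ and use $\|u\|^2\approx\|A'v\|^2+\tau^2\|v\|^2$. This gives

$$\|A'v\|^2\lessapprox\tau e\|v\|^2.\tag{19}$$

The factor $\tau$ here is the source of the factor $m$ in Proposition 2.

*Step 4: one machine.* The σ-field $\mathcal A'\vee\sigma(P_{-i})$ contains $\mathcal F_l$ and $\Pi_{t'}$. Jensen's inequality, (8) and (15) give

$$\mathbb E\|\hat\xi_{i,l}(t')\|^2\lessapprox\mathbb E\|A'q\|^2\approx\mathbb E\|A\hat q+A'v\|^2=\mathbb E\|A\hat q\|^2+\mathbb E\|A'v\|^2 .$$

The last equality holds because $\mathbb E[A'v\mid\mathcal A]=0$ by (17). By (4) and (12), $\mathbb E\|A\hat q\|^2\approx\mathbb E\|\Delta\hat q\|^2\approx\tau\alpha\,\mathbb E\|\hat q\|^2$.

Now combine (19), the inequality $e\le\frac18+2\|A'-A\|_F^2$, and (14). Writing $v_i$ for $v$, we obtain

$$\mathbb E\|\hat\xi_{i,l}(t')\|^2\lessapprox\tau\alpha\,\mathbb E\|\hat q_{i,l}(t)\|^2+\tau\,\mathbb E\Big[\Big(\frac18+\frac{4c_i}{\nu d}\Big)\|v_i\|^2\Big].\tag{20}$$

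The auxiliary message no longer appears in (20).

*Step 5: all machines.* Put $\Gamma=\phi_{l-1}(t')-\phi_{l-1}(t)$ and $u_i=\hat\xi_{i,l-1}(t')-\hat\xi_{i,l-1}(t)$. By (10) and the orthogonality of martingale increments,

$$\Gamma=\sum_i\mathbb E\|u_i\|^2=\mathbb E\Big\|\sum_iu_i\Big\|^2=\tau\alpha\sum_i\mathbb E\|v_i\|^2 .$$

Since $v_i=(\sum_{i'}u_{i'}-u_i)/\alpha$ and $\alpha\ge1/2$, we have $\mathbb E\max_i\|v_i\|^2\le16\Gamma$. Moreover, $\tau\sum_ic_i\le\delta d$ always holds. Summing (20) over $i$ and using (10),

$$\phi_l(t')\lessapprox\phi_{l-1}(t)+\frac\Gamma4+\frac{64\delta}\nu\Gamma=\phi_{l-1}(t)+\frac\Gamma2 .$$

This is (11). ∎

### F. Proof of Proposition 2

Set

$$j=\Big\lfloor\frac{\ln(1/(8\epsilon))}{\ln(1/\rho)}\Big\rfloor,\qquad k=\Big\lfloor\frac{j-1}4\Big\rfloor,\qquad\omega=\lfloor\delta md\rfloor .$$

Then $\rho^j\ge8\epsilon$ and $j\le T$. For large $\kappa_0$, both $j$ and $k$ are $\Omega(\sqrt\kappa\ln(1/\epsilon))$. We prove the following statement.

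**(H)** *On the random instance, every protocol of cost at most $k\omega$ achieves $\|\hat\beta-\beta^*\|\le\epsilon D$ with probability at most $1/10$.*

This suffices. By (5) and Lemma 2, the instance satisfies Assumption 1 with probability at least $0.98$, so an $\epsilon$-accurate protocol succeeds on it with probability at least $0.49$.

To prove (H), fix the random string and pad the protocol to $C=k\omega$ bits. Project each output block onto the ball of radius $D$. This does not increase the error when $\|\beta^*\|\le D$.

At level zero, $\phi_0(t)\le\sum_i\mathbb E\|\Delta_ib\|^2\le1$. Since $b$ is independent of the Gaussian vectors and their products, (6) gives $\phi_0(0)\le4mS/d$. Let $\zeta$ be a negligible number that bounds this quantity and the error in (11). Induction on $l$ gives

$$\phi_l(s\omega)\le\Pr[\operatorname{Bin}(l,\tfrac12)<s]+(l+1)\zeta,\qquad0\le s\le k .$$

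Here we apply (11) with $t=t'=0$ when $s=0$, and with $t=(s-1)\omega$, $t'=s\omega$ otherwise. By Hoeffding's inequality,

$$\phi_l(C)\lessapprox e^{-l/8}\qquad\text{for }j-1\le l\le T.\tag{21}$$

Let $\hat w_l$ have blocks $V_i^T\hat q_{i,l}(C)$, and define

$$z=\sqrt{1-\rho^2}\sum_{l=j}^T(-1)^l\rho^{l-j}w_l,\qquad\hat z=\sqrt{1-\rho^2}\sum_{l=j}^T(-1)^l\rho^{l-j}\hat w_l .$$

Lemma 2 gives $\|z\|^2\lessapprox1$ and $\langle\beta^*,z\rangle\approx\rho^jD_0$.

By (P), the vectors $V_i\hat\beta^{[i]}$ and $q_{i,l}$ are independent given $(\mathcal F_{l-1},\Pi_C)$. Lemma 3 therefore gives $\langle V_i\hat\beta^{[i]},q_{i,l}-\hat q_{i,l}(C)\rangle\approx0$. Summing, we get $\langle\hat\beta,z-\hat z\rangle\approx0$.

By (12) and (10), $\mathbb E\|\hat w_l\|^2\approx\phi_{l-1}(C)/\alpha$. Cauchy–Schwarz and (21) now give

$$\mathbb E\|\hat z\|^2\le\sum_{l=j}^T\mathbb E\|\hat w_l\|^2\lessapprox20e^{-j/8}.$$

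For large $\kappa_0$, the right side is at most $\epsilon^2/100$. For large $K_0$, all the negligible errors above are at most $\epsilon^2/10^4$. By Markov's inequality, the following hold together with probability at least $9/10$:

$$\|\beta^*\|\le D,\quad\|z\|\le1.1,\quad\|\hat z\|\le\epsilon,\quad\langle\beta^*,z\rangle\ge7\epsilon D_0,\quad|\langle\hat\beta,z-\hat z\rangle|\le\epsilon D_0 .$$

Suppose that on this event $\|\hat\beta-\beta^*\|\le\epsilon D=2\epsilon D_0$. Then $\|\hat\beta\|\le3D_0$, and

$$7\epsilon D_0\le\langle\beta^*-\hat\beta,z\rangle+\langle\hat\beta,z-\hat z\rangle+\langle\hat\beta,\hat z\rangle\le(2.2+1+3)\,\epsilon D_0 .$$

This is a contradiction, which proves (H). ∎

### G. Proof of Proposition 3

Take $\eta^2=m/(\kappa'-1)$, so that $\kappa=101(\kappa'-1)/m\ge\kappa_0$. Give machine $i$ the function

$$f_i(x)=\tfrac12x^TP_ix+\frac{\eta^2}{2m}\|x\|^2-\frac1mb^Tx .$$

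After rescaling, we may take $\mu'=\eta^2/m$ and $D'=\kappa'$. These values are valid because $x^*=(VV^T+\eta^2I)^{-1}b$ has norm at most $\eta^{-2}\le\kappa'$. Also $\beta^*=V^Tx^*$.

Let machine $i$ output $\hat\beta^{[i]}=V_i^T\hat x$. By (5), with probability at least $0.49$,

$$\|\hat\beta-\beta^*\|\le10\epsilon\kappa'\le\sqrt\epsilon\,D .$$

For large $\kappa_0$ we have $m\kappa/\sqrt\epsilon\le1/\epsilon$, so (H) applies with accuracy $\sqrt\epsilon$. The cost is therefore $\Omega(md\sqrt\kappa\ln(1/\epsilon))=\Omega(d\sqrt{m\kappa'}\ln(1/\epsilon))$. ∎

## V. Conclusion

Least squares with equally partitioned features costs $\Theta(mn\sqrt\kappa\log(1/\epsilon))$ bits when $2d\le n=O(d)$, $\kappa\ge\kappa_0$, $\epsilon\le1/16$, and $d$ is polynomially large in $m\kappa/\epsilon$. In this range, acceleration with a constant number of bits per sample in each message is optimal among all protocols. We have not optimized the exponent $K_0$. Our bounds do not determine the cost in lower dimension, or when $n$ is much larger than $d$.
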